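\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Definition}{Definition}
\newcommand{\cl}{\operatorname{cl}}
\numberwithin{equation}{section}

\begin{document}

\title{Multicollinearity as a Matroid Constraint on the Stable Sets of a Random Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many features can be retained when the collinear pairs form a random graph $G(m,p)$ and multicollinearity is described by a matroid, chosen after the graph, in which small sets have small closures. Whenever $mp\to\infty$ and $p$ is bounded away from $1,$ we show that the worst case is asymptotically one half of the independence number, the value reached by the greedy algorithm. In contrast, for $p\geq m^{-1/7},$ linear matroids cost only $O(1/p)$ features. We also show that one half is a sharp threshold for the number of rank queries needed to find a large feature set. The upper bounds rest on an auxiliary result that makes every member of a set family dependent while keeping closures small.

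\vspace{0.1in}\noindent\textbf{Key words:} Data Redundancy, Multicollinearity, Random Graphs, Matroids, Greedy Threshold.

\vspace{0.1in}\noindent\textbf{AMS Subject Classification:} Primary: 05C80, 05B35.
\end{abstract}

\section{Introduction}
Feature selection seeks a large set of features in which no two are strongly correlated and none is determined by the others. Ganesan~\cite{gan} models the first requirement by a random graph $G$ and the second by conflict sets that may depend on $G.$ His bounds for the largest such ``nice'' set differ by a factor of at least two. The lower bound comes from a greedy lemma on mutually good constrained sets, in which a constraint may involve the whole set chosen so far. The conflict sets of his theorem, however, only forbid pairs, and sparse pairwise conflicts do little harm: at $p=1/2,$ for example, it follows from~\cite{sv,as} that polynomially sparse conflict sets leave the independence number asymptotically unchanged.

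Multicollinearity is really a relation between a feature and a \emph{set} of features, and the standard abstraction of such a relation is a matroid. We ask which end of the gap is correct for matroid constraints. It turns out to be the lower end for general matroids and the upper end for linear ones. Thus half the independence number, familiar as the limit of greedy and local algorithms~\cite{gm,gs,rv}, is here the threshold for the \emph{existence} of a solution. Stable sets that are independent in a matroid have been studied topologically by Aharoni and Berger~\cite{ab} and algorithmically by Fomin, Golovach, Korhonen and Saurabh~\cite{fgks}, who prove an oracle lower bound for the exact problem on specially constructed graphs. We know of no earlier sharp result for random graphs.

The next section states and proves our three theorems. Two Lemmas on matroids, which involve no randomness, are proved at its end.

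\section{Matroid Multicollinearity}
Let $V=\{1,\ldots,m\}$ be the set of features. If the features are the columns of a data matrix, then $v$ is exactly multicollinear with a set $I$ when it lies in the linear span of $I.$ More generally, let $M$ be a matroid on $V$ with rank function $\rho$ and closure $\cl,$ and regard $v$ as redundant given $I$ if $v\in\cl(I).$ We refer to~\cite{ox} for matroid terminology, and call $M$ \emph{linear} if it is representable over some field.

Every matroid arises in this way once nonlinear dependence is allowed, as is well known in database theory~\cite{arm}. Indeed, attach an independent random bit to each flat and let feature $v$ list the bits of the flats that miss $v.$ Then $v$ is a function of the features in $I$ precisely when $v\in\cl(I).$

Let $G$ be the random graph on $V$ in which each pair is an edge independently with probability $p.$ A set is \emph{stable} if it contains no edge, and $\alpha(G)$ is the largest size of a stable set. A set is \emph{nice} if it is stable in $G$ and independent in $M,$ and $N(M)$ is the largest size of a nice set. The matroid may depend on $G$ in any way. In place of the bound on conflict sets in~\cite{gan}, we say that $M$ is \emph{$(\tau,R)$-sparse} if
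\[\#\cl(I)\leq\tau\cdot\#I\quad\text{whenever }\#I\leq R.\]

Throughout, $p=p(m)\leq p_0$ for a constant $p_0<1,$ and $mp\to\infty.$ We set
\[d:=mp,\qquad q:=1-p,\qquad \ell:=\frac{\log d}{|\log q|},\]
and write whp for ``with probability tending to one as $m\to\infty$''. It is classical (see Chapter 7 of~\cite{jlr}) that whp
\begin{equation}\label{alpha}
\alpha(G)=(2+o(1))\ell.
\end{equation}
Our main result is the following.

\begin{Theorem}\label{main}
For every $0<\epsilon<1/4$ there is a constant $\delta=\delta(\epsilon,p_0)>0$ such that:\\
$(a)$ For every constant $\tau\geq1,$ whp there is a $(\tau,\ell d^{\delta})$-sparse matroid $M,$ in which all sets of size at most $\ell$ are independent, with
\[N(M)\leq\left(\frac{2\tau}{2\tau-1}+\epsilon\right)\ell.\]
$(b)$ Conversely, whp every matroid $M$ in which all sets of size at most $\ell$ have closures of size at most $\delta m$ satisfies $N(M)\geq(1-2\epsilon)\ell.$\\
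Consequently, if $\tau\to\infty,$ $\tau=o(m/\ell)$ and $\ell\leq R\leq\ell d^{o(1)},$ then whp
\begin{equation}\label{half}
\min_{M\text{ is }(\tau,R)\text{-sparse}}N(M)=\left(\frac12+o(1)\right)\alpha(G).
\end{equation}
\end{Theorem}

The greedy argument of~\cite{gan} gives a nice set of size about $\log(d/\tau)/|\log q|,$ which is $(1-\gamma)\ell$ when $\tau=d^{\gamma}.$ Part $(b)$ removes the dependence on $\tau.$ The condition $\tau=o(m/\ell)$ cannot be relaxed to $\tau=O(m/\ell),$ as a partition matroid with $\lfloor\ell/2\rfloor$ nearly equal parts shows. Part $(a)$ shows that every constant $\tau>1$ already costs a constant fraction of $\alpha(G).$ We do not determine the exact fraction for bounded $\tau.$

Linear dependence behaves quite differently.

\begin{Theorem}\label{lin}
There is a constant $C=C(p_0)$ such that if $p\geq m^{-1/7},$ then whp the following holds. Every linear matroid $M$ in which all sets of size at most $2\ell$ have closures of size at most $m/2$ satisfies
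\[N(M)\geq\alpha(G)-\frac{C}{p}.\]
\end{Theorem}

For fixed $p,$ linear multicollinearity therefore costs only a bounded number of features.

Our proof of Theorem~\ref{main}$(b)$ is algorithmic. It suffices to build a random greedy stable set, ignoring $M,$ and then extract a basis using at most $\ell$ rank queries. The last result says that doing better is hard even when much larger nice sets exist.

\begin{Theorem}\label{query}
Let $\epsilon$ and $\delta$ be as in Theorem~\ref{main}, with $\delta$ small enough. Whp there is a probability distribution on $(1/\epsilon,\ell d^{\delta})$-sparse matroids, each satisfying $N(M)\geq(2-\epsilon)\ell,$ with the following property. Any randomized algorithm that knows $G$ and the distribution and makes at most $T$ rank queries finds a nice set of size at least $(1+2\epsilon)\ell$ with probability at most $(T+1)d^{-\epsilon\ell/8}.$
\end{Theorem}

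Exhaustive search uses $d^{O(\ell)}$ queries, so the exponent has the right order.

In the proofs, $m$ is assumed to be large and $c,C,C_0,C_1,\ldots$ are positive constants. Since $p\leq|\log q|\leq p/q,$ we have
\begin{equation}\label{basic}
q^{\ell}=\frac1d,\qquad\ell\to\infty,\qquad p\ell\leq\log d,\qquad\frac{d}{\log d}\leq\frac{m}{\ell}\leq d.
\end{equation}
We need two deviation estimates. If $Z$ is binomial with mean $\mu$ and $0<\gamma\leq1/2,$ then (Corollary 2.3 of~\cite{jlr})
\begin{equation}\label{chern}
\mathbb{P}(|Z-\mu|\geq\gamma\mu)\leq2\exp(-\gamma^2\mu/4).
\end{equation}
Next, consider a list of vertex sets, with repetitions allowed. Let $\mu$ be the expected number of stable entries. Let $\Delta$ be the expected number of ordered pairs of stable entries, not necessarily distinct, that share at least two vertices. Janson's inequality (see~\cite{rw}) gives
\begin{equation}\label{jan}
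\mathbb{P}(\text{no entry is stable})\leq\exp\left(-\frac{\mu^2}{2\Delta}\right).
\end{equation}

\emph{Proof of Theorem~\ref{main}$(a)$}: Let $0<\delta\leq\epsilon^2/350$ and put
\begin{equation}\label{par}
k:=\left\lceil\left(\frac{2\tau}{2\tau-1}+\epsilon\right)\ell\right\rceil,\quad
s:=\left\lfloor\frac{\epsilon\ell}{20}\right\rfloor,\quad
R:=\lfloor\ell d^{\delta}\rfloor,\quad\theta:=1-\frac1\tau.
\end{equation}
Then $(1+\theta)k\geq(2+\epsilon)\ell,$ $k-s>\ell$ and $k/s\leq70/\epsilon.$ We apply Lemma~\ref{build} at the end of this section to the family of all stable $k$-sets. The resulting matroid has $N(M)\leq k-1$ and the other properties claimed, so we only need to verify that the hypothesis of the Lemma holds whp. This is a first moment estimate for overlapping stable sets, in the spirit of~\cite{gs,rv}.

Suppose the hypothesis fails. Then there are $t$ stable $k$-sets, with a union $B$ of size $n\leq2\tau R,$ such that $st>\theta n$ and any $i\geq1$ of the sets cover at least $k+s(i-1)$ vertices. In particular $n\geq k$ and $t\leq n/s.$

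If $v\in B$ lies in $t_v$ of the sets, then it shares a set with at least $k-1+s(t_v-1)$ other vertices. As $\sum_vt_v=tk,$ the number of pairs that lie in at least one of the sets is at least
\[\frac{n(k-s-1)+stk}{2}\geq\frac n2\big((1+\theta)k-s-1\big)\geq\left(1+\frac{2\epsilon}{5}\right)n\ell.\]
A given family with these covering properties therefore consists of stable sets with probability at most $d^{-(1+2\epsilon/5)n}.$ For each $n,$ the number of such families is at most
\[\binom mn\cdot n\cdot\binom nk^{n/s}\leq\left(\frac{2em}{k}\right)^n\left(\frac{en}{k}\right)^{kn/s}\leq(2ed)^n\left(2e\tau d^{\delta}\right)^{70n/\epsilon}\leq\left(Cd^{1+\epsilon/5}\right)^n.\]
The failure probability is thus at most $\sum_{n\geq k}(Cd^{-\epsilon/5})^n\to0.$ \qed

\medskip
\emph{Proof of Theorem~\ref{main}$(b)$}: We show that if many stable sets have low rank, then one of them can be resampled, block by block, without changing its closure. This forces the closure to be large.

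Let $f(S)$ be the set of vertices outside $S$ with no neighbour in $S,$ and put
\[j:=\lfloor(1-\epsilon)\ell\rfloor,\quad m_i:=mq^i,\quad P_i:=m_0m_1\cdots m_{i-1},\quad w:=\frac{d^{\epsilon/2}}{p},\quad\xi:=\frac{1}{\log d}.\]
For $i\leq j$ we have $m_i\geq d^{\epsilon}/p=d^{\epsilon/2}w.$ Call $v\in U$ \emph{exceptional for} $U$ if
\[\#\big(U\cap f(\{v\})\big)>(q+\xi p)\cdot\#U.\]

\emph{Step 1: Two properties of $G.$} We claim that whp:\\
$(P1)$ Every set $S$ of size $i\leq j$ satisfies $m_i/2\leq\#f(S)\leq2m_i.$\\
$(P2)$ Every set $U$ has at most $w$ exceptional vertices.

The variable $\#f(S)$ is binomial with mean $(m-i)q^i=(1-o(1))m_i.$ By~(\ref{chern}), a given $S$ violates $(P1)$ with probability at most $2\exp(-cd^{\epsilon}/p).$ There are at most $(ed)^{\ell}\leq\exp(2(\log d)^2/p)$ choices of $S,$ and $(P1)$ follows.

If $U$ violates $(P2),$ then $u:=\#U>w$ and $U$ contains a set $Y$ of $y:=\lceil\xi w/4\rceil\leq\xi u/2$ exceptional vertices. The number of edges between $Y$ and $U\setminus Y$ is then less than $(1-\xi)pyu,$ while its mean is at least $(1-\xi/2)pyu.$ By~(\ref{chern}) with $\gamma=\xi/2,$ this has probability at most $2\exp(-c\xi^3d^{\epsilon/2}u).$ There are at most $(2em/u)^u\leq(2ed)^u$ pairs $(U,Y),$ and summing over $u$ proves $(P2).$

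From now on we fix a graph satisfying $(P1)$ and $(P2)$ and a matroid as in $(b).$ The constants $C_1,\ldots,C_4$ below depend only on $\epsilon$ and $p_0.$ A \emph{stable sequence} is an ordering of a stable set. Choose a random one of length $j$ by taking $x_{t+1}$ uniformly from $f(\{x_1,\ldots,x_t\}).$ We prove that
\begin{equation}\label{greedy}
\mathbb{P}\big(\rho(\{x_1,\ldots,x_j\})\leq(1-\epsilon)j\big)<2^{-j}.
\end{equation}
This gives $(b),$ because a basis of a stable set is nice and $(1-\epsilon)j\geq(1-2\epsilon)\ell.$

Suppose that~(\ref{greedy}) fails. By $(P1),$ each sequence has probability at most $2^j/P_j.$ So at least $4^{-j}P_j$ stable sequences of length $j$ have rank at most $(1-\epsilon)j.$ Call these \emph{deficient}.

\emph{Step 2: Many redundant sequences.} Let $L:=\lceil2/\epsilon\rceil.$ Cut each sequence of length $h$ into $L$ consecutive blocks whose lengths $a_1\geq\ldots\geq a_L$ differ by at most one. Let $\mathcal{D}_h$ be the set of stable sequences of length $h$ in which every block lies in the closure of the union of the other blocks.

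By Lemma~\ref{blocks} below, every deficient sequence can be rearranged to begin with a member of $\mathcal{D}_h$ for some $\epsilon j/2\leq h\leq j.$ We keep the original order within each block and among the leftover terms. The original sequence is then recovered from the rearranged one and a labelling of its positions by $L+1$ labels. By $(P1),$ a member of $\mathcal{D}_h$ has at most $2^jP_j/P_h$ stable extensions to length $j.$ Therefore
\[4^{-j}P_j\leq(L+1)^j\sum_{\epsilon j/2\leq h\leq j}\#\mathcal{D}_h\cdot\frac{2^jP_j}{P_h},\]
and we may fix $h$ in this range with $\#\mathcal{D}_h\geq C_1^{-j}P_h.$ Note that $a_L\geq\epsilon j/(4L).$

An \emph{$i$-class} of a subfamily of $\mathcal{D}_h$ consists of all its members with prescribed terms outside block $i.$ By the definition of $\mathcal{D}_h,$ all sequences in a class have the same closure. By $(P1)$ there are at most $2^jP_{h-a_i}$ nonempty $i$-classes. Put
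\[Q_i:=\frac{P_h}{P_{h-a_i}}=m_{h-a_i}\cdots m_{h-1},\qquad C_2:=2LC_1.\]
Starting from $\mathcal{D}_h,$ repeatedly delete any nonempty $i$-class, for any $i,$ that has fewer than $C_2^{-j}Q_i$ remaining members. Each class is deleted at most once, so fewer than $L2^jC_2^{-j}P_h\leq C_1^{-j}P_h$ sequences are lost. We are left with a nonempty family $\mathcal{D}$ in which every nonempty $i$-class has at least $C_2^{-j}Q_i$ members.

\emph{Step 3: Resampling inside one flat.} Fix a member of $\mathcal{D}$ and let $F$ be its closure, so that $\#F\leq\delta m.$ For any stable sequence $x$ with terms in $F,$ put
\[U_t:=F\cap f(\{x_1,\ldots,x_t\}).\]
Then $x_{t+1}\in U_t.$ Call position $t+1$ exceptional if $x_{t+1}$ is exceptional for $U_t.$ This depends only on the first $t+1$ terms.

Consider a nonempty $i$-class of $\mathcal{D}$ with closure $F,$ and let $z:=C_3j/\log d.$ Following an idea of Kleitman and Winston~\cite{kw}, we count the members with more than $z$ exceptional positions in block $i.$ We choose these positions in at most $2^{a_i}$ ways and then fill the block from left to right. When $r$ of its terms have been placed, $h-a_i+r$ terms of the sequence are known. By $(P1)$ the next term has at most $2m_{h-a_i+r}$ possible values. At an exceptional position, $(P2)$ leaves at most $w\leq d^{-\epsilon/2}m_{h-a_i+r}$ values. The count is therefore at most
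\[4^jd^{-\epsilon z/2}Q_i=4^je^{-\epsilon C_3j/2}Q_i\leq\tfrac12C_2^{-j}Q_i,\]
provided $C_3$ is large. Hence at least $\frac12C_2^{-j}Q_i$ members of the class have at most $z$ exceptional positions in block $i.$

Starting from the fixed member of $\mathcal{D},$ use this to replace blocks $1,\ldots,L-1$ in turn by blocks with at most $z$ exceptional positions. Each replacement stays in $\mathcal{D},$ keeps the closure equal to $F$ and does not affect earlier positions. The $L$-class of the resulting sequence contains at least $\frac12C_2^{-j}Q_L$ sequences with at most $Lz$ exceptional positions in all. For each of them and each $t<h,$ we get from~(\ref{basic}) that
\[\#U_t\leq\#F\cdot(q+\xi p)^{t-Lz}\leq\delta m\cdot q^te^{\xi pt/q}\cdot q^{-Lz}\leq\delta m_t\cdot e^{1/q}e^{LC_3}\leq C_4\delta m_t.\]
Since $x_{t+1}\in U_t,$ filling the last block from left to right shows that there are at most $(C_4\delta)^{a_L}Q_L$ such sequences. Thus
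\[\tfrac12C_2^{-j}\leq(C_4\delta)^{a_L}.\]
As $a_L\geq\epsilon j/(4L),$ this is false once $C_4\delta<(2C_2)^{-4L/\epsilon}.$ This proves~(\ref{greedy}) and hence $(b).$

Finally, let $\tau$ and $R$ be as in~(\ref{half}). For every fixed $\epsilon$ and large $m,$ the matroid given by $(a)$ with the constant $1/\epsilon$ is $(\tau,R)$-sparse and has $N(M)\leq(1+2\epsilon)\ell.$ Also $(b)$ applies to every $(\tau,R)$-sparse matroid, since $\tau\ell=o(m).$ Together with~(\ref{alpha}), this gives~(\ref{half}). \qed

\medskip
\emph{Proof of Theorem~\ref{lin}}: For a large constant $C_0=C_0(p_0)$ put
\[k:=\left\lfloor\frac{2(\log(m/\ell)-C_0)}{|\log q|}\right\rfloor,\qquad k':=\left\lceil\frac{2(\log(m/\ell)+2)}{|\log q|}\right\rceil+1.\]
Then $\ell\leq k\leq2\ell\leq2m^{1/7}\log m$ and $k'-k=O(1/p).$ The expected number of stable $k'$-sets is at most $\big((em/\ell)q^{(k'-1)/2}\big)^{k'}\leq e^{-k'},$ so whp $\alpha(G)<k'.$ It is therefore enough to find a nice set of size $k.$

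The truncation of a linear matroid to rank $k$ is again linear, by a generic projection over an extension field. So we need only consider linear matroids of rank $k$ in which every set of fewer than $k$ elements has closure of size at most $m/2.$ By Nelson's bound (Theorem 2.1 and the remark after Theorem 3.1 in~\cite{nel}), the number of linear matroids of rank $k$ on $V,$ over all fields together, is
\begin{equation}\label{count}
\exp\big(O(mk^2\log m)\big).
\end{equation}

Fix one such matroid, independently of $G.$ For every independent sequence of length less than $k,$ designate $u:=\lceil m/2\rceil$ elements outside its closure as possible next terms. This produces a list of $u^k$ independent $k$-sets, with $\mu=u^kq^{\binom k2}.$ A uniformly random entry has at least $i$ terms in a given $k$-set with probability at most $\binom ki(2k/m)^i.$ Hence
\[\frac{\Delta}{\mu^2}\leq\sum_{i=2}^k\binom ki\left(\frac{2k}{m}\right)^iq^{-\binom i2}\leq\sum_{i=2}^kb_i^{\,i},\qquad b_i:=\frac{2ek^2q^{-i/2}}{im}.\]
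For $i\leq20$ we have $b_i^{\,i}=O(k^4/m^2).$ For the other terms we use $q^{-k/2}\leq e^{-C_0}m/\ell.$ If $20<i\leq k/2,$ then $b_i\leq k^2/\sqrt m\leq m^{-1/7}$ and so $b_i^{\,i}\leq m^{-3}.$ If $i>k/2,$ then $b_i\leq8e^{1-C_0}.$ Since $k\geq\ell\geq c(p_0)\log m,$ we again get $b_i^{\,i}\leq m^{-3}$ when $C_0$ is large.

By~(\ref{jan}), the fixed matroid has no nice $k$-set with probability at most $\exp(-cm^2/k^4).$ As $k^6\log m=o(m),$ a union bound using~(\ref{count}) completes the proof. \qed

\medskip
\emph{Proof of Theorem~\ref{query}}: Take the parameters~(\ref{par}) with $\tau=1/\epsilon,$ so that $k\leq\lceil(1+2\epsilon)\ell\rceil.$ As shown above, whp Lemma~\ref{build} applies to the stable $k$-sets. Let $M,$ $\mathcal{K}$ and $M_F$ be the objects it provides, with $\rho$ and $\cl$ referring to $M.$

Let $\mathcal{X}$ be the family of stable sets of size $k^*:=\lceil(2-\epsilon)\ell\rceil.$ By~(\ref{alpha}), a given set of $\lfloor md^{-\epsilon/4}\rfloor$ vertices whp contains a member of $\mathcal{X}.$ By Markov's inequality, whp at least half of all such sets do. A given $k^*$-set lies in at most a fraction $d^{-\epsilon k^*/4}$ of them, so whp
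\begin{equation}\label{many}
\#\mathcal{X}\geq\tfrac12d^{\epsilon k^*/4}\geq d^{\epsilon\ell/4}.
\end{equation}
Every $X\in\mathcal{X}$ has $\rho(X)<k.$ Our random matroid is $M_{\cl(X)}$ with $X$ uniform in $\mathcal{X}.$ It is $(\tau,R)$-sparse, and $X$ is nice for it because $k^*\leq R.$

Say that a set $A$ \emph{detects} $X$ if $A$ has different ranks in $M$ and $M_{\cl(X)}.$ By Lemma~\ref{build}, this requires that $\rho(A)\leq R$ and that $\cl(X)$ contains one of the at most $\tau R/s$ sets $K\in\mathcal{K}$ lying in $\cl(A).$ Since $\rho(K)\geq k-s$ and $\rho(X)<k,$ the flat $\cl(X)$ is then the closure of $K$ and fewer than $s$ further elements. It has at most $\tau k$ elements and contains $X.$ So the number of sets $X$ detected by $A$ is at most
\begin{equation}\label{few}
\frac{\tau R}{s}\left(\frac{em}{s}\right)^s2^{\tau k}\leq d^{2s}\leq d^{\epsilon\ell/10},
\end{equation}
where we used $R/s=O(d^{\delta}),$ $m/s=O(d)$ and $k=O(s).$

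Fix the random choices of the algorithm and run it on $M,$ stopping it if it attempts more than $T$ queries. Suppose that neither a query nor the output of this run detects $X.$ Then the run on $M_{\cl(X)}$ is identical and its output has the same rank in both matroids. This output cannot be a nice set of size at least $k,$ because $N(M)<k.$ By~(\ref{many}) and~(\ref{few}), the success probability is at most
\[(T+1)d^{\epsilon\ell/10-\epsilon\ell/4}\leq(T+1)d^{-\epsilon\ell/8}.\]
Averaging over the random choices completes the proof. \qed

\subsection*{Expanding Families and Redundant Blocks}
In this subsection $V$ is any finite set.

\begin{Definition}
A family of $k$-subsets of $V$ is \emph{$s$-expanding} if any $t\geq1$ of its members together cover at least $k+s(t-1)$ elements.
\end{Definition}

For example, the windows of length $k$ starting at $1,s+1,2s+1,\ldots$ are $s$-expanding. If every window has rank at most $k-s$ and all sets of size $k-s$ are independent, then the first window spans all the others. The next Lemma shows that long, barely expanding families are the only obstacle to keeping closures small.

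\begin{Lemma}\label{build}
Let $1\leq s<k\leq R$ be integers, let $\tau\geq1$ and let $\mathcal{S}$ be a family of $k$-subsets of $V.$ Suppose that every $s$-expanding subfamily of $\mathcal{S},$ with $t$ members and a union of size $n\leq2\tau R,$ satisfies $st\leq(1-1/\tau)n.$ Then there is a $(\tau,R)$-sparse matroid $M$ in which every member of $\mathcal{S}$ is dependent and every set of size at most $k-s$ is independent.

Moreover, there is a subfamily $\mathcal{K}\subseteq\mathcal{S}$ such that for every flat $F$ of $M$ of rank at most $R$:\\
$(i)$ The flat $F$ contains at most $\tau R/s$ members of $\mathcal{K}.$\\
$(ii)$ There is a $(\tau,R)$-sparse matroid $M_F$ in which all subsets of $F$ of size at most $R$ are independent.\\
$(iii)$ A set $A$ has the same rank in $M$ and $M_F$ unless $\rho(A)\leq R$ and $F\cap\cl(A)$ contains a member of $\mathcal{K}.$
\end{Lemma}

The rank function below is a truncated predimension of the kind used by Hrushovski~\cite{hr}, and Balcan and Harvey~\cite{bh} obtain truncated matroids from expanding families in a related way. In our application $\mathcal{S}$ is far from expanding. The additional point is that it suffices to impose dependences on a maximal locally expanding subfamily.

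\medskip
\emph{Proof of Lemma~\ref{build}}: Call a set \emph{small} if it has at most $2\tau R$ elements. For $\mathcal{K}\subseteq\mathcal{S},$ let $\kappa(B)$ be the number of members of $\mathcal{K}$ contained in $B$ and put
\[\phi(B):=\#B-s\kappa(B).\]
The function $\kappa$ is supermodular, so $\phi$ is submodular. Choose $\mathcal{K}$ maximal subject to
\begin{equation}\label{max}
\phi(B)\geq k-s\quad\text{for every small $B$ with $\kappa(B)\geq1.$}
\end{equation}
Applying~(\ref{max}) to unions of members shows that the members of $\mathcal{K}$ inside any small set form an $s$-expanding family. The hypothesis therefore gives
\begin{equation}\label{lower}
\phi(B)\geq\frac{\#B}{\tau}\quad\text{for every small }B.
\end{equation}
With the convention $\min\emptyset=\infty,$ define
\[\rho(A):=\min\Big(R+1,\ \min\{\phi(B):B\supseteq A,\ B\text{ small}\}\Big).\]
If $\rho(A)\leq R,$ call a set $B$ attaining the inner minimum a \emph{witness} for $A.$ By~(\ref{lower}), a witness has at most $\tau\rho(A)\leq\tau R$ elements. In particular, the union of two witnesses is small.

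The function $\rho$ is integer valued and increasing, and $0\leq\rho(A)\leq\#A.$ If $A$ and $A'$ have witnesses $B$ and $B',$ then
\[\rho(A\cup A')+\rho(A\cap A')\leq\phi(B\cup B')+\phi(B\cap B')\leq\phi(B)+\phi(B')=\rho(A)+\rho(A').\]
If instead one of them, say $A,$ has $\rho(A)=R+1,$ then $\rho(A\cup A')\leq\rho(A)$ and $\rho(A\cap A')\leq\rho(A').$ Thus $\rho$ is submodular and is the rank function of a matroid $M.$

Let $F$ be a flat of rank at most $R$ and let $B$ be a witness for it. Then $\rho(B)\leq\phi(B)=\rho(F),$ and so $B=F.$ Hence
\begin{equation}\label{flat}
\phi(F)=\rho(F)\quad\text{and}\quad\#F\leq\tau\rho(F).
\end{equation}
This shows that $M$ is $(\tau,R)$-sparse. It also gives $(i),$ since $s\kappa(F)\leq\#F.$ By~(\ref{max}) we have $\phi(B)\geq\min(\#B,k-s)$ for small $B,$ so all sets of size at most $k-s$ are independent.

If $K\in\mathcal{K},$ then $\rho(K)\leq\phi(K)=k-s.$ If $K\in\mathcal{S}\setminus\mathcal{K},$ then adding $K$ to $\mathcal{K}$ violates~(\ref{max}) for some small $B,$ which must contain $K.$ This means that $\phi(B)-s<k-s,$ so $\rho(K)\leq\phi(B)<k.$ Every member of $\mathcal{S}$ is therefore dependent.

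Now fix a flat $F$ of rank at most $R.$ Delete from $\mathcal{K}$ the members contained in $F,$ and define $\phi_F$ and $\rho_F$ from the remaining family in the same way. Since $\phi_F\geq\phi,$ inequality~(\ref{lower}) holds for $\phi_F.$ The argument above then shows that $\rho_F$ is the rank function of a $(\tau,R)$-sparse matroid $M_F.$

Let $A\subseteq F$ have size at most $R$ and let $B$ be a witness for $A$ with respect to $\rho_F.$ The set $B\cup F$ is small, so $\phi(B\cup F)\geq\rho(F)=\phi(F).$ Submodularity gives $\phi(B\cap F)\leq\phi(B).$ The sets $B$ and $B\cap F$ contain the same deleted members, and so
\[\#A\leq\#(B\cap F)=\phi_F(B\cap F)\leq\phi_F(B)=\rho_F(A).\]
This proves $(ii).$

Finally, $\rho\leq\rho_F\leq R+1$ everywhere, so the ranks agree when $\rho(A)=R+1.$ If $\rho(A)\leq R$ and $\cl(A)$ contains no deleted member, then~(\ref{flat}) gives
\[\rho_F(A)\leq\phi_F(\cl(A))=\phi(\cl(A))=\rho(A).\]
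This proves $(iii).$ \qed

\medskip
It remains to supply the blocks used in the lower bound. They come from the covering theorem of Edmonds~\cite{ed}: a matroid with rank function $r$ can be partitioned into $L$ independent sets if and only if $\#Z\leq L\cdot r(Z)$ for every subset $Z.$

\begin{Lemma}\label{blocks}
Let $X$ be a set of $j$ elements of a matroid with $\rho(X)\leq(1-\epsilon)j,$ and let $L\geq2/\epsilon$ be an integer. There is a set $Y\subseteq X$ of size at least $\epsilon j/2$ and a partition of $Y$ into $L$ blocks, with sizes differing by at most one, such that every block $D$ satisfies $D\subseteq\cl(Y\setminus D).$
\end{Lemma}

\emph{Proof of Lemma~\ref{blocks}}: Put $\nu(Y):=\#Y-\rho(Y)$ and choose $Y\subseteq X$ maximizing $\nu(Y)-\#Y/L.$ Then
\[\#Y\geq\nu(Y)\geq\nu(X)-\frac jL\geq\frac{\epsilon j}{2}.\]
In the dual of the restriction to $Y,$ a set $Z\subseteq Y$ has rank $\nu(Y)-\nu(Y\setminus Z),$ which is at least $\#Z/L$ by the choice of $Y.$ By Edmonds' theorem, $Y$ can be partitioned into $L$ sets that are independent in this dual. Whenever two sizes differ by at least two, the augmentation axiom lets us move an element from the larger set to the smaller. We may thus assume that the sizes differ by at most one. Independence of $D$ in the dual means that $\rho(Y\setminus D)=\rho(Y),$ as required. \qed

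\end{document}
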